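\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\psucc}{p_{\mathrm{succ}}}

\begin{document}

\title{A Short Proof that the (1+1)-ES Overcomes Saddle Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Near a badly conditioned saddle point, an evolution strategy (ES) may succeed so rarely that its step size shrinks. A theorem of Glasmachers states that the (1+1)-ES nevertheless passes every non-degenerate quadratic saddle with probability one. We give a short and elementary proof of this theorem. It follows a single number, the function value divided by the squared step size. If that number is large then step size adaptation reduces it, and otherwise a single mutation passes the saddle with probability bounded away from zero. The proof needs no compactness argument, no analysis of the direction in which the search point moves, and no external drift theorem. It also bounds the expected escape time.
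\end{abstract}

\section{Introduction}

An optimizer that adapts its step size can fail by shrinking that step size too early. At regular points of a smooth function this is well understood: Akimoto et al.~\cite{akimoto2010} exclude it for many evolutionary algorithms, provided that they diverge on linear functions. Saddle points are harder, because the improving directions may form an arbitrarily thin cone. The general convergence theory of the (1+1)-ES in \cite{glasmachers2020} covers a saddle only if the success probability at that point is above the target rate~$1/5$.

Glasmachers~\cite{glasmachers2021} removed this restriction for quadratic saddles. His is the only proof of which we are aware. It shows that the search point drifts sideways, towards the subspace of negative curvature, by cutting the sampling distribution into spheres and pairing mirrored offspring on each sphere. Three compactness arguments supply uniform constants. The sideways drift is then truncated, balanced against a second drift for the step size, and fed into a drift theorem with tail bounds.

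We show that the sideways drift is not needed. Our proof consists of one algebraic identity, two probability estimates read off from it, and a drift computation with two cases.

Most of the ingredients have precedents. The distinction between small and large step sizes and the convenient success rate $2/5$ are taken from \cite{glasmachers2021}. Measuring the step size against the function value is familiar from the study of convergence to a minimum, see Auger and Hansen~\cite{auger2013} and Morinaga et al.~\cite{morinaga2021}. Logarithmic step size penalties appear in \cite{akimoto2018}. Recently, X.~He~\cite{he2026} combined such a penalty with a constant term that disappears when the target set is hit, and our potential has this shape, too. That work treats functions bounded from below and the time to reach a small gradient or a small optimality gap, rather than the passage of a saddle. Our final summation is the usual argument behind additive drift~\cite{heyao2001}. What we add is the observation that one and the same scalar controls both the success rate and the chance of jumping past the saddle. None of the cited results is used in the proof.

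\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Algorithm 1.} The (1+1)-ES with $1/5$-success rule.\\[0.3em]
Given $f : \R^d \to \R$, $m_0 \in \R^d$, $\sigma_0 > 0$, and $\alpha > 1$, repeat for $t = 0, 1, 2, \dots$:
\begin{enumerate}
\item Draw $z_t \sim \Normal(0, I)$ independently of the past, and put $x_t = m_t + \sigma_t z_t$.
\item If $f(x_t) \leq f(m_t)$ (\emph{success}), put $(m_{t+1}, \sigma_{t+1}) = (x_t, \alpha \sigma_t)$.
\item Otherwise (\emph{failure}), put $(m_{t+1}, \sigma_{t+1}) = (m_t, \alpha^{-1/4} \sigma_t)$.
\end{enumerate}
\end{minipage}}
\end{center}

Algorithm~1 is the method analyzed in \cite{glasmachers2021}, which goes back to Kern et al.~\cite{kern2004}. It is \emph{elitist}, meaning that $f(m_t)$ never increases. We write $x = m + \sigma z$ with $z \sim \Normal(0, I)$ for the offspring of a state $(m, \sigma)$, and $\psucc(m, \sigma)$ for the probability that it is a success.

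\section{Saddle Points}

As in \cite{glasmachers2021}, the objective function is
$$ f_a(x) = \sum_{i=1}^d a_i x_i^2 \, , \qquad a_1, \dots, a_b < 0 < a_{b+1}, \dots, a_d \, , $$
where $1 \leq b \leq d-1$. Up to translation, rotation, and an additive constant, none of which affects the algorithm, every quadratic function with a non-degenerate saddle point has this form. The saddle point is the origin, and its value is zero. Once the algorithm has reached a negative value, elitism keeps it away from the saddle for good. We therefore study the \emph{escape time}
$$ T = \inf \{ t \geq 0 \mid f_a(m_t) < 0 \} \, . $$

\begin{theorem}
\label{theorem:saddle}
Run Algorithm~1 on $f_a$, with any $\alpha > 1$ and from any initial state $(m_0, \sigma_0)$. With probability one, $T$ is finite and $f_a(m_t) < 0$ for all $t \geq T$. Moreover,
$$ \E[T] \leq C + 2 \log_\alpha \max \left\{ 1, \frac{f_a(m_0)}{\sigma_0^2} \right\} \, , $$
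where $C < \infty$ depends only on $a$ and $\alpha$.
\end{theorem}

The first assertion is Theorem~1 of \cite{glasmachers2021}. The bound on $\E[T]$ comes out of our proof at no extra cost.

\section{Preliminaries}

From here on we write $f = f_a$. To a state $(m, \sigma)$ we attach the normalized value and the normalized gradient
$$ r = \frac{f(m)}{\sigma^2} \qquad \text{and} \qquad g = \frac{\nabla f(m)}{\sigma} \, . $$
Expanding the squares in $f(m + \sigma z)$ gives
\begin{equation}
\label{eq:expansion}
\frac{f(x)}{\sigma^2} = r + \langle g, z \rangle + f(z) \, .
\end{equation}
The two lemmas of this section say that a large $r$ makes successes frequent, while a bounded $r$ gives a fixed chance of escape.

\begin{lemma}
\label{lemma:success}
There is a constant $R \geq \alpha^2$ such that $\psucc(m, \sigma) \geq 2/5$ in every state with $r > R$.
\end{lemma}

\begin{proof}
Let $\lambda$ be the smallest positive $a_i$. Then $a_i^2 \geq \lambda a_i$ for all $i$, and hence
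$$ \|g\|^2 = \frac{4}{\sigma^2} \sum_{i=1}^d a_i^2 m_i^2 \geq 4 \lambda r \, . $$
Choose $K > 0$ with $\Pr(f(z) > K) \leq 1/20$, and put $R = \max\{\alpha^2, 25 K^2 / \lambda\}$. If $r > R$, then $\langle g, z \rangle$ is a centered Gaussian with standard deviation $\|g\| \geq 10 K$. Its density is at most $1/(20K)$, so $\Pr(\langle g, z \rangle \leq -K) \geq 1/2 - 1/20$. By \eqref{eq:expansion}, the offspring is a success whenever $\langle g, z \rangle \leq -K$ and $f(z) \leq K$. This has probability at least $1/2 - 1/20 - 1/20 = 2/5$.
\end{proof}

We fix this value of $R$.

\begin{lemma}
\label{lemma:escape}
There is a constant $q > 0$ such that $\Pr(f(x) < 0) \geq q$ in every state with $r \leq R$.
\end{lemma}

\begin{proof}
The set $\{z \mid f(z) < -R\}$ is open, and it is non-empty because $a_1 < 0$. Thus $q = \frac12 \Pr(f(z) < -R)$ is positive. The set is also invariant under $z \mapsto -z$, so with probability at least $q$ we have both $f(z) < -R$ and $\langle g, z \rangle \leq 0$. In that event \eqref{eq:expansion} gives $f(x) < 0$.
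\end{proof}

\section{Drift of the Normalized Value}

Our potential is the non-negative, non-decreasing function
$$ \Psi(r) =
\begin{cases}
2/q + 2 \log_\alpha \max\{1, r\} & \text{if } r \geq 0 \, , \\
0 & \text{if } r < 0 \, .
\end{cases} $$
Let $r'$ denote the normalized value after one iteration from the state $(m, \sigma)$.

\begin{lemma}
\label{lemma:drift}
In every state with $r \geq 0$ we have $\E[\Psi(r') - \Psi(r)] \leq -1$.
\end{lemma}

\begin{proof}
A failure gives $r' = \alpha^{1/2} r$, and a success gives $r' \leq \alpha^{-2} r$. In particular, $\Psi$ never increases by more than one.

If $r > R$, then a success lowers $\Psi$ by at least four, since $R \geq \alpha^2$. By Lemma~\ref{lemma:success}, the expected change is at most $-4 \cdot \frac25 + \frac35 = -1$.

If $0 \leq r \leq R$, then by Lemma~\ref{lemma:escape} the offspring has a negative value with probability at least $q$. Such an offspring is accepted, and it lowers $\Psi$ by at least $2/q$. The expected change is at most $-\frac{2}{q} \cdot q + 1 = -1$.
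\end{proof}

It remains to sum over time.

\begin{proof}[Proof of Theorem~\ref{theorem:saddle}]
Put $r_t = f(m_t)/\sigma_t^2$. For $t < T$ we have $r_t \geq 0$. For $t \geq T$, elitism gives $f(m_t) < 0$ and hence $\Psi(r_t) = 0$. Applying Lemma~\ref{lemma:drift} conditionally on the state at time $t$, we obtain
$$ \E[\Psi(r_{t+1})] \leq \E[\Psi(r_t)] - \Pr(T > t) \, . $$
These expectations are finite, since $0 \leq \Psi(r_t) \leq \Psi(r_0) + t$. Summing over $t$ and using $\Psi \geq 0$ yields
$$ \E[T] = \sum_{t=0}^\infty \Pr(T > t) \leq \Psi(r_0) \, . $$
This gives the claimed bound with $C = 2/q$. In particular, $T$ is finite with probability one.
\end{proof}

\section{Discussion and Conclusion}

The proof owes its brevity to the normalization. In \cite{glasmachers2021} the step size is divided by the semi-norm $(\sum_{i > b} a_i m_i^2)^{1/2}$, which can move up or down in a successful step, so that its change has to be estimated. We compare the step size with $f(m)$, which moves only down. Hence we never need to know where a successful offspring lands, except whether its value is negative. The threat of premature convergence is also easy to dismiss in these terms: the success rate can fall below $1/5$ only if $r \leq R$, and every iteration spent in such a state is a fresh chance of at least $q$ to escape.

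The argument gives somewhat more than we have stated. It never uses that the coefficients are non-zero, so it applies word for word to all indefinite quadratic forms, including singular ones.

The proof in \cite{glasmachers2021} proceeds by way of an exponential tail bound. Such a bound is not part of the theorem, but it can be recovered by truncating the increments as in \cite{akimoto2018}. Put $D_t = \max\{\Psi(r_{t+1}) - \Psi(r_t), -2/q\}$ for $t < T$, and $D_t = -1$ for $t \geq T$. Since $2/q \geq 4$, the proof of Lemma~\ref{lemma:drift} shows that $\mu_t = \E[D_t \mid z_0, \dots, z_{t-1}] \leq -1$. The martingale $M_n = \sum_{t < n} (D_t - \mu_t)$ has increments bounded in absolute value by $c = 1 + 2/q$, and $T > n$ implies $M_n \geq n - \Psi(r_0)$. Azuma's inequality~\cite{azuma1967} states that a martingale starting at zero with increments bounded by $c$ satisfies $\Pr(M_n \geq s) \leq \exp(-s^2/(2nc^2))$ for $s \geq 0$. Therefore $\Pr(T > n) \leq \exp(-n/(8c^2))$ for all $n > 2 \Psi(r_0)$.

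The price of simplicity is the constant $C = 2/q$. It is explicit, but enormous for badly conditioned saddles, because the proof waits for one lucky mutation. The sideways drift found by Glasmachers is presumably what makes the escape fast in practice, and a realistic runtime bound would have to take it into account. Like the original, our proof concerns quadratic functions and relies on elitism. It says nothing about non-elitist strategies, or about saddles governed by terms of higher order.

\end{document}
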